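# A SHORT PROOF OF STRONG CONVERGENCE OF THE MONOTONE CQ ALGORITHM FOR CONTINUOUS RELATIVELY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y. Su, M. Shang and D. Wang [Banach J. Math. Anal. 2 (2008), no. 1, 1–10] proved strong convergence of a monotone CQ version of the Ishikawa iteration for a continuous relatively nonexpansive mapping with a fixed point, in a uniformly convex and uniformly smooth Banach space. We give a short proof of their theorem from textbook facts. The iterates converge to the generalized projection of the starting point onto the intersection of the constraint sets, and one passage to the limit in the inequality defining those sets shows that this point is fixed. No Cauchy estimate and no estimate of the residual $x_n-Tx_n$ is needed. As in the original theorem, the intermediate Ishikawa points must lie in the domain of the mapping for the iteration to make sense.

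*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47H10, 47J25.

*Key words and phrases.* Relatively nonexpansive mapping, generalized projection, monotone CQ method, shrinking projection method.

## 1. Introduction

A CQ method forces a fixed point iteration to converge in norm by projecting the starting point, at each step, onto a convex set that contains the fixed point set $F(T)$. The notation below is recalled in Section 2.

In 2003, Nakajo and Takahashi [1] did this for the Mann iteration of a nonexpansive mapping in a Hilbert space. In 2005, Matsushita and Takahashi [2] carried the method over to relatively nonexpansive mappings in uniformly convex and uniformly smooth Banach spaces. Ishikawa versions are due to Martinez-Yanes and Xu [3] in the first setting and, for uniformly continuous mappings, to Qin and Su [4] in the second.

In 2008, Su, Shang and Wang [5] studied the following variant, in which the constraint sets decrease:

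$$\begin{cases} x_0 \in C,\qquad Q_0=C,\\ z_n = J^{-1}(\beta_n Jx_n + (1-\beta_n)JTx_n), \\ y_n = J^{-1}(\alpha_n Jx_n + (1-\alpha_n)JTz_n), \\ H_n=\{z\in E:\phi(z,y_n)\le \alpha_n\phi(z,x_n)+(1-\alpha_n)\phi(z,z_n)\},\\ C_0=C\cap H_0,\qquad C_n = C_{n-1}\cap Q_{n-1}\cap H_n\quad(n\ge1), \\ Q_n = \{z \in C_{n-1}\cap Q_{n-1} : \langle x_n - z, Jx_0 - Jx_n\rangle \ge 0\}\quad(n\ge1), \\ x_{n+1} = \Pi_{C_n \cap Q_n}x_0. \end{cases} \tag{1.1}$$

Since $T$ is defined only on $C$, the expression $Tz_n$ presupposes that $z_n\in C$. This is tacit in [5], and we make it explicit (see Remark 3.2).

**Theorem 1.1 (SSW).** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space $E$, and let $T:C\to C$ be continuous and relatively nonexpansive, with $F(T)\ne\emptyset$. Let $\alpha_n,\beta_n\in[0,1]$ satisfy $\limsup_n\alpha_n<1$ and $\beta_n\to1$. Then a sequence $\{x_n\}$ generated by (1.1), with $z_n\in C$ for all $n$, converges strongly to $\Pi_{F(T)}x_0$.*

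The proof in [5] first shows that $\{x_n\}$ is a Cauchy sequence. It then works backwards from the inequality defining $H_n$, through $x_{n+1}-y_n$, $Jx_{n+1}-Jy_n$, $Jx_{n+1}-JTz_n$ and $x_{n+1}-Tz_n$, to reach $x_n-Tx_n\to0$. A last argument identifies the limit. The tools are two lemmas of Alber [6], a lemma of Kamimura and Takahashi [7] that turns estimates for $\phi$ into estimates in norm, the closedness and convexity of $F(T)$ [2], and the uniform continuity of $J$ and $J^{-1}$ on bounded sets. Bauschke, Chen and Wang [8, 9] gave short Cauchy arguments for related schemes in Hilbert spaces and, with Bregman distances, in finite dimensions.

The closest earlier work concerns the shrinking projection method of Takahashi, Takeuchi and Kubota [10], whose relation to the monotone CQ method in Hilbert spaces is discussed by He and Shi [11]. In 2009, Kimura and Takahashi [12] treated a Mann-type shrinking scheme in more general Banach spaces, without continuity of the mappings. They obtained the convergence of $\{x_n\}$ from the nesting of the sets alone, by quoting the convergence of projections under Mosco convergence. That result is due to Tsukada [13] for metric projections and to Ibaraki, Kimura and Takahashi [14] for generalized ones. To show that the limit is fixed they also work backwards, using a second compactness argument in $E^*$.

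We borrow from [12] the idea of finding the limit first. The few lines that find it are the nested case of [14], proved by the familiar weak-to-strong argument of [1, 3]. The proof is simpler than the earlier ones in two respects.

(1). The backward argument disappears. Once $x_n\to p$, the formulas in (1.1) give the limits of $z_n$ and, along a subsequence, of $y_n$. The statement $p\in H_n$ then becomes $Tp=p$ in the limit.

(2). Only textbook facts are quoted. Of the four lemmas used in [5] we need just the easy half of one, a first-order optimality condition, and we prove it where it occurs. Neither uniform continuity of $J$ and $J^{-1}$ nor Mosco convergence is used.

Unlike [5], we do use the weak topology and the Kadec–Klee property of $E$, in one paragraph.

## 2. Preliminaries

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. The duality mapping $J$ sends $x\in E$ to the unique $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use the following standard facts.

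**Lemma 2.1** ([15, Chapter 3]). *The space $E$ is reflexive, so every bounded sequence has a weakly convergent subsequence. Closed convex sets are weakly closed. A continuous convex function on $E$ is weakly lower semicontinuous, and if it tends to $\infty$ as $\|x\|\to\infty$, it attains its minimum on every nonempty closed convex set.*

**Lemma 2.2** (Kadec–Klee property, [15, Proposition 3.32]). *In a uniformly convex Banach space, $u_n\rightharpoonup u$ and $\limsup_n\|u_n\|\le\|u\|$ imply $u_n\to u$.*

**Lemma 2.3** ([16, 17]). *The function $\|\cdot\|^2$ on $E$ is strictly convex and differentiable, with derivative $2J$. The mapping $J:E\to E^*$ is a homeomorphism for the norm topologies.*

Following Alber [6], put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2 . \tag{2.1}$$

When $\phi(\cdot,y)$ has exactly one minimizer on a set $K$, this point is the *generalized projection* $\Pi_Ky$. By Lemma 2.3, $\phi$ is continuous on $E\times E$ and $\phi(\cdot,y)$ is strictly convex. Hence, by (2.1) and Lemma 2.1, $\Pi_Ky$ exists for every nonempty closed convex $K$. Since $\phi(y,y)=0$, uniqueness of the minimizer on $K=E$ gives

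$$\phi(x,y)\le0\quad\Longrightarrow\quad x=y. \tag{2.2}$$

A mapping $T:C\to C$ is *relatively nonexpansive* if

$$\phi(q,Tx)\le\phi(q,x)\qquad(q\in F(T),\ x\in C) \tag{2.3}$$

and every asymptotic fixed point is fixed, that is, $u_n\in C$, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $Tu=u$.

## 3. Main results

The following statement contains Theorem 1.1. It omits the condition on asymptotic fixed points and has $\liminf$ in place of $\limsup$, because the proof needs no more.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space $E$. Let $T:C\to C$ be a continuous mapping that satisfies (2.3), with $F(T)\neq\emptyset$. Let $\alpha_n,\beta_n\in[0,1]$ satisfy $\liminf_n\alpha_n<1$ and $\beta_n\to1$. Suppose that each $z_n$ produced by (1.1) lies in $C$, so that $Tz_n$ is defined. Then all the projections in (1.1) exist, and $x_n\to\Pi_{F(T)}x_0$.*

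*Proof.* Put $D_0=C$ and $D_{n+1}=C_n\cap Q_n$.

*Step 1. Each $D_n$ is closed and convex, $F(T)\subset D_n$, and $x_n=\Pi_{D_n}x_0$.*

This is clear for $n=0$. Assume it for $n$. For $z\in D_n$, the function $t\mapsto\phi(x_n+t(z-x_n),x_0)$ on $[0,1]$ is smallest at $t=0$. Its derivative there, $2\langle x_n-z,Jx_0-Jx_n\rangle$, is therefore nonnegative. Thus $Q_n=D_n$, and

$$D_{n+1}=D_n\cap H_n. \tag{3.1}$$

The terms $\|z\|^2$ cancel in the inequality defining $H_n$, leaving a continuous affine inequality in $z$. So $H_n$ is closed and convex. It contains each $q\in F(T)$, since convexity of $\|\cdot\|^2$ on $E^*$ and (2.3) give

$$\phi(q,y_n)\le\alpha_n\phi(q,x_n)+(1-\alpha_n)\phi(q,Tz_n)\le\alpha_n\phi(q,x_n)+(1-\alpha_n)\phi(q,z_n).$$

By (3.1), $x_{n+1}$ exists and the claim holds for $n+1$.

*Step 2. Let $D=\bigcap_nD_n$ and $p=\Pi_Dx_0$. Then $x_n\to p$.*

The point $p$ exists because $D$ is closed and convex and contains $F(T)$. Since $p\in D_n$,

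$$\phi(x_n,x_0)\le\phi(p,x_0), \tag{3.2}$$

so $\{x_n\}$ is bounded by (2.1). Let $w$ be the weak limit of a subsequence. The sets $D_n$ decrease and are weakly closed, so $w\in D$. Also $\phi(w,x_0)\le\phi(p,x_0)$ by (3.2) and weak lower semicontinuity. Hence $w=p$, and therefore $x_n\rightharpoonup p$. Written out, (3.2) says that

$$\|x_n\|^2\le\|p\|^2+2\langle x_n-p,Jx_0\rangle ,$$

so $x_n\to p$ by Lemma 2.2.

*Step 3. $p=\Pi_{F(T)}x_0$.*

Pass to a subsequence along which $\alpha_n\to\alpha<1$. Since $\beta_n\to1$ and $T$, $J$, $J^{-1}$ are continuous,

$$z_n\to p,\qquad y_n\to y:=J^{-1}(\alpha Jp+(1-\alpha)JTp).$$

By (3.1), $p\in H_n$ for every $n$. In the limit this reads

$$\phi(p,y)\le\alpha\phi(p,p)+(1-\alpha)\phi(p,p)=0.$$

So $y=p$ by (2.2). This means $(1-\alpha)(JTp-Jp)=0$, whence $Tp=p$. Now $p\in F(T)\subset D$, and $p$ is the unique minimizer of $\phi(\cdot,x_0)$ on $D$. It is therefore the unique minimizer on $F(T)$. $\square$

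The two remarks below are not needed for the proof.

**Remark 3.2.** The condition $z_n\in C$ is automatic when $J(C)$ is convex, for instance when $C=E$ or $E$ is a Hilbert space. In general it has to be read into the statement in [5]. For example, take $E=\mathbb R^2$ with the $\ell^4$ norm, $C=\{(s,t):s+t=1\}$, $T\equiv(0,1)$, $x_0=(1,0)$ and $\beta_0=\frac12$. Then

$$z_0=J^{-1}(\tfrac12,\tfrac12)=(2^{-1/2},2^{-1/2})\notin C,$$

and $y_0$ is undefined. To obtain an iteration that is always defined, reset $\beta_n$ to $1$, so that $z_n=x_n$, whenever $z_n$ would leave $C$. The new parameters still tend to $1$, so Theorem 3.1 applies.

**Remark 3.3.** Continuity of $T$ enters only in Step 3. It can be removed from Theorem 1.1 at the cost of restoring a backward argument in the manner of [12], as follows.

By (2.1) and (2.3), $\{Tx_n\}$ is bounded, so we still have $z_n\to p$. Then $p\in H_n$ gives $\phi(p,y_n)\to0$. By (2.1), $\|Jy_n\|\to\|p\|$ and $\langle p,Jy_n\rangle\to\|p\|^2$. Every weak subsequential limit $\xi$ of $\{Jy_n\}$ thus satisfies $\|\xi\|\le\|p\|$ and $\langle p,\xi\rangle=\|p\|^2$, so $\xi=Jp$. The dual of a uniformly smooth space is uniformly convex, so Lemma 2.2 yields $Jy_n\to Jp$. Since $\limsup_n\alpha_n<1$, for large $n$ we have

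$$JTz_n=\frac{Jy_n-\alpha_nJx_n}{1-\alpha_n}\to Jp .$$

Hence $z_n-Tz_n\to0$. So $p$ is an asymptotic fixed point, and therefore a fixed point. The last two sentences of Step 3 give $p=\Pi_{F(T)}x_0$.
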